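# Multiresolution Image Sketching with Data Subsampling: Optimal Worst-Case Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative image reconstruction becomes cheaper if the forward model is evaluated on part of the data or on a coarse image. The ImaSk algorithm of Perelli, Schönlieb and Ehrhardt uses coarse images, and its authors suggest adding data subsampling. We determine the worst-case gain of any such combination for least squares with a strongly convex regularizer. The operator is accessed through products with $n$ data subsets at $r$ nested resolutions. Let $L_1$ bound its normalized norm and $L_r$ the normalized error of the finest coarse sketch, both spread evenly over the subsets. If $\Lambda=\min\{L_1/\sqrt n,L_r\}\ge1$, then $\Theta(\Lambda\log(1/\varepsilon))$ full-resolution passes are necessary and sufficient for a small relative error $\varepsilon$. Thus one obtains the better of the two speed-ups, and not their product. The lower bound covers all randomized algorithms, even if coarse products are free. In unrestricted dimension it holds for $L_2$ regularization. For general regularizers, accessed through polynomially many proximal calls, it holds in quasi-polynomial dimension. In the same model we characterize, up to universal constants, the budgets that suffice at all resolutions simultaneously, and we attain them with a single-loop algorithm.

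## 1 Introduction

In computed tomography (CT) and related modalities, an image is commonly estimated from measurements $b$ by solving

$$\min_x\ \tfrac12\|Kx-b\|^2+R(x),\tag{1}$$

where $K$ is linear and $R$ is a proper, lower semicontinuous, $\mu$-strongly convex regularizer. Products with $K$ and $K^T$ usually dominate the work. With $L=\|K\|/\sqrt\mu\ge1$, the primal-dual hybrid gradient method needs $O(L)$ of them per digit of accuracy [2].

One way to reduce this work is to split the data into $n$ subsets. If each has norm at most $\sqrt{\mu/n}\,L$, stochastic primal-dual methods need $O(1+L/\sqrt n)$ passes over the data per digit [3, 4].

A second way is to coarsen the image. ImaSk [1] draws a random resolution in each iteration and removes the resulting noise with a SAGA estimator [5, 6]. Its authors prove linear convergence. They ask how the resolutions should be selected, possibly independently for the primal and dual updates, and whether selecting rows as well reduces the work further. Combinations of subsets and coarse grids have performed well in experiments [7, 8].

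Several methods assign different evaluation counts to different parts of a problem. The sliding method of Kovalev and Borodich [9] handles any number of operators, with a factor exponential in that number. Zhang and Jaillet [10] update separable dual blocks at different rates. Nguyen et al. [11] bound the calls to each partial gradient of a smooth saddle problem, with matching lower bounds for linear-span methods and couplings on disjoint pairs of blocks. Paing and Jacot [12] study hierarchies of approximate gradients in which exact evaluation is unavailable.

Lower bounds are also known for finite sums [13, 14, 15] and for a single matrix [16, 17]. Placing one such hard problem in each subset shows that a sketching error $L_r$ forces $L_r/\sqrt n$ full-resolution passes per digit. This is exactly what one would get if the two speed-ups multiplied, so these bounds leave the question open.

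### 1.1 Contribution

We show that the speed-ups do not multiply in the worst case. When the sketching errors are spread evenly over the subsets and $\min\{L/\sqrt n,L_r\}\ge1$, the optimal number of full-resolution passes per digit is of order $\min\{L/\sqrt n,L_r\}$. This exceeds the bound just described by a factor of up to $\sqrt n$.

More generally, Theorem 2.1 determines the exponent of the minimax error for separate budgets at all resolutions, with constants independent of $n$ and $r$. It yields a formula for the cheapest budget and an algorithm that attains it. That theorem is a worst case over all dimensions. Theorem 2.3 establishes the main obstruction in quasi-polynomial dimension when $R$ is accessed through its proximal operator.

## 2 Image Sketching with Data Subsets

### 2.1 The Idea in a Nutshell

Data subsampling works because the data term is a sum over subsets. Now suppose coarse products are free, so that the coarse part of the image can be minimized out. The data term that remains for the fine details is no longer such a sum, since the coarse pixels tie the subsets together.

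We use this coupling to build a tree whose vertices are words in the subset indices. The solution is spread evenly over the words of each length. An algorithm learns the component at a word only after it has queried the corresponding subsets, in that order, at fine resolution. Each further generation therefore costs a constant fraction of a full pass.

### 2.2 The Query Model

Let $K_1,\dots,K_n$ be the row blocks of $K$. Let $0=P_0\le P_1\le\dots\le P_r=I$ be nested orthogonal projections, such as block averages ordered from coarse to fine. We call the range of $P_i-P_{i-1}$ *level* $i$. Given $L_1\ge\dots\ge L_r>L_{r+1}:=0$, an operator is *admissible* if

$$\|K_j(I-P_{i-1})\|^2\le \mu L_i^2/n\qquad\text{for all } i,j.\tag{2}$$

Thus $\|K\|\le\sqrt\mu L_1$, and the sketch $KP_{i-1}$ has error at most $\sqrt\mu L_i$. Throughout, we set

$$\Lambda_i:=\min\{L_1/\sqrt n,\ L_i\}\qquad\text{and assume}\qquad\Lambda_r\ge1.$$

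A *query at resolution* $i$ selects $j,x,y$ and returns $K_jP_ix$ and $P_iK_j^Ty$. A *pass* consists of $n$ queries. Algorithms may be adaptive and randomized, and all other computation is free. Unless stated otherwise, they know everything except $K$.

An algorithm respects the *budget* $N_1\ge\dots\ge N_r\ge1$ if, for each $i$ and each admissible $K$, it makes in expectation at most $nN_i$ queries at resolution $i$ or finer. Let $x^*$ solve (1) and put $y^*=Kx^*-b$. The *relative error* of an output $\hat x$ is

$$\frac{\mu\,\mathbb E\|\hat x-x^*\|^2}{\mu\|x^*\|^2+\|y^*\|^2},$$

with $0/0=0$. The denominator is the squared primal-dual distance from the starting point zero. We write $\mathcal E(N)$ for the minimax relative error over admissible $K$, in the worst case over finite-dimensional spaces, projections, $R$ and $b$.

Rescaling $x$ by $\sqrt\mu$ leaves these notions unchanged, so from now on $\mu=1$.

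### 2.3 The Algorithm

We group consecutive levels into *bands*, with orthogonal projections $Q_g$ that sum to $I$. Band $g$ has a probability $p_g>0$ and a bound $\|K_jQ_g\|^2\le\bar L_g^2/n$. The coarsest band has index $0$ and $p_0=1$. For a step size $\sigma>0$ define

$$\tau=\frac\sigma n,\quad \Gamma=\sum_g\frac{p_g}{2n}Q_g,\quad W=I-\Gamma,\quad \kappa_g=\frac{4\sigma^2\bar L_g^2}{np_g}\ \ (g\ge1),\quad\kappa_0=1-\sum_{g\ge1}\kappa_g.$$

The memory holds one image $\phi_j$ per subset and one data vector $\psi_g=(\psi_{g,j})_j$ per band.

**Algorithm 1.** Initialize $x$, all $\phi_j$ and all $\psi_g$ to zero, and repeat:

1. $\hat x=\operatorname{prox}_{\tau R}\big(Wx+\Gamma\frac1n\sum_j\phi_j-\tau\sum_gQ_gK^T\psi_g\big)$.
2. Draw $j$ uniformly and Bernoulli variables $\chi_g,\chi_g'$ with mean $p_g$, all independent.
3. $\zeta=K_j\phi_j+\sum_g(\chi_g/p_g)K_jQ_g(\hat x-\phi_j)$.
4. $\hat y=(1+\sigma)^{-1}\big(\sum_g\kappa_g\psi_{g,j}+\sigma(\zeta-b_j)\big)$.
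5. $d=\sum_g(\chi'_g/p_g)Q_gK_j^T(\hat y-\psi_{g,j})$ and $x\leftarrow\hat x-\sigma W^{-1}d$.
6. $\phi_j\leftarrow\phi_j+\sum_g\chi_gQ_g(\hat x-\phi_j)$, and $\psi_{g,j}\leftarrow\hat y$ for each $g$ with $\chi_g'=1$.

The vectors $K_j\phi_j$ and $\sum_gQ_gK^T\psi_g$ are stored and updated from the products in lines 3 and 5. Each nonzero $\chi_g$ or $\chi'_g$ therefore costs one query, at the finest resolution of band $g$.

The algorithm combines the dual block update of [3, 4], SAGA memory and multilevel sampling of increments. It also uses the pull towards stored points and the correction step of Alacaoglu and Malitsky [18].

### 2.4 Main Results

For a budget $N$ let $D=\max\{D_1,D_2\}$, where

$$D_1=\max_i\frac{\Lambda_i}{N_i},\qquad D_2^2=\frac1n\sum_{i=1}^r\frac{L_i^2-L_{i+1}^2}{N_i^2}.$$

**Theorem 2.1.** *In the model of Section 2.2, every budget satisfies*

$$\tfrac1{33}\exp(-374/D)\ \le\ \mathcal E(N)\ \le\ 9\exp\big(-1/(72D)\big).$$

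*The upper bound is attained by Algorithm 1, which uses $R$ only through its proximal operator.*

Note that $D_2^2\le\sum_i\Lambda_i^2/N_i^2$. Hence $O(\Lambda_r)$ full-resolution passes per digit suffice, together with $O(\sqrt r\Lambda_i)$ passes at each coarser resolution $i$. The next theorem shows that no amount of coarse work lowers the first number.

**Theorem 2.2.** *Fix $i$ and $N\ge1$, and let $R=\frac12\|\cdot\|^2$. There are finite-dimensional spaces, projections and data $b$ with the following property. Every algorithm making in expectation at most $nN$ queries at resolution $i$ or finer, and arbitrarily many coarser queries, has relative error at least $\frac12\exp(-34N/\Lambda_i)$ for some admissible $K$.*

The dimension in this construction is exponentially large. For general regularizers it can be much smaller.

**Theorem 2.3.** *Fix $i$, $N\ge1$ and integers $m\ge1$, $T\ge nN$. Suppose $R$ is accessible only through its proximal operators. Consider algorithms that always make at most $nN$ queries at resolution $i$ or finer and at most $T$ proximal calls, with coarser queries unrestricted. There is a family of admissible problems of image dimension $O\big((T+\Lambda_i)^7m^2n^{2m}\big)$ on which every such algorithm has worst-case relative error at least*

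$$\frac18\exp\Big(-\frac{44(8\Lambda_i)^{2/m}N+18m}{\Lambda_i}\Big).$$

Let $T$ be polynomial in $n$ and $\Lambda_i$. For fixed $m$, the dimension is polynomial and $\Omega(\Lambda_i^{1-2/m})$ passes per digit are needed. For $m=\lceil\log(8\Lambda_i)\rceil$, the dimension is quasi-polynomial and $\Omega(\Lambda_i)$ passes per digit are needed. Both statements apply once the target error is below a constant.

Now let a pass at resolution $i$ cost $c_i$, with $c_0=0$. A budget has price $\sum_i(c_i-c_{i-1})N_i$, which bounds the expected cost of any algorithm respecting it.

**Corollary 2.4.** *Suppose $c_1>0$, $c_{i+1}\ge2c_i$ and $\varepsilon\le10^{-4}$. Up to universal constants, the lowest price of a budget with $\mathcal E(N)\le\varepsilon$ is*

$$\Big[\sum_ic_i\min\Big\{\frac{L_1}{\sqrt n},L_i\Big\}+\frac1{\sqrt n}\Big(\sum_i(c_iL_i)^{2/3}\Big)^{3/2}\Big]\log\frac1\varepsilon.$$

*Proof.* The price lies between $\frac12\sum_ic_iN_i$ and $\sum_ic_iN_i$. By Theorem 2.1, a condition of the form $1/D\gtrsim\log(1/\varepsilon)$ is necessary and sufficient. Put $\Sigma=\sum_i(c_iL_i)^{2/3}$. For the upper bound, take $N_i$ to be a large constant times

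$$\big(\Lambda_i+n^{-1/2}L_i^{2/3}c_i^{-1/3}\Sigma^{1/2}\big)\log(1/\varepsilon).$$

For the lower bound, $N_i\ge\Lambda_i/D$ gives the first term. With $d_i^2=L_i^2-L_{i+1}^2$, Hölder's inequality gives

$$\sum_ic_iN_i\ge\frac{1}{\sqrt nD}\Big(\sum_i(c_id_i)^{2/3}\Big)^{3/2}.$$

Finally, $\Sigma\le\sum_ic_i^{2/3}\sum_{k\ge i}d_k^{2/3}\le3\sum_k(c_kd_k)^{2/3}$. ∎

Section 3 proves the upper bound of Theorem 2.1, and Section 4 proves all lower bounds.

## 3 Convergence Analysis

### 3.1 Linear Convergence

**Theorem 3.1.** *Suppose that*

$$\sigma\le\min_gp_g,\qquad 2\sigma\bar L_g\le p_g\ \ (g\ge1),\qquad\frac{4\sigma^2}n\sum_{g}\frac{\bar L_g^2}{p_g^2}\le1.\tag{3}$$

*Then after $t$ iterations of Algorithm 1,*

$$\mathbb E\|x-x^*\|^2\le8\Big(1+\frac\sigma{2n}\Big)^{-t}\big(\|x^*\|^2+\|y^*\|^2\big).$$

We prove this with one lemma for the iterate and one for the memory. By (3),

$$\kappa_g\ge\frac{4\sigma^2\bar L_g^2}{np_g}\ \text{ for all } g\ge0,\qquad\sum_g\frac{\kappa_g}{p_g}\le2.\tag{4}$$

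Also $\frac12I\le W\le I$ and $\tau\le1$. Define the errors

$$u=x-x^*,\quad\hat u=\hat x-x^*,\quad\hat v=\hat y-y_j^*,\quad\alpha_j=\phi_j-x^*,\quad v_g=\psi_g-y^*,$$

and put $X_g=\frac1n\sum_j\|Q_g\alpha_j\|^2$ and $Y_g=\|v_g\|^2$. We write $\|u\|_W^2=\langle Wu,u\rangle$. A superscript $+$ denotes values after the iteration. In both lemmas, expectations are conditional on the state before the iteration.

**Lemma 3.2.** *Under (3),*

$$\big(1+\tfrac\tau2\big)\mathbb E\|u^+\|_W^2+\|\hat u\|_\Gamma^2+\tau\|\hat u\|^2+(1+2\sigma)\mathbb E\|\hat v\|^2\le\|u\|_W^2+\frac1n\sum_g\Big(\frac{p_g}2X_g+\kappa_gY_g\Big).$$

*Proof.* Let $F=\sum_gQ_gK^Tv_g$. Since $-K^Ty^*\in\partial R(x^*)$, line 1 and strong convexity give

$$\Big\langle W(\hat u-u)+\frac1n\sum_j\Gamma(\hat u-\alpha_j)+\tau F,\ \hat u\Big\rangle+\tau\|\hat u\|^2\le0.$$

Expanding the inner products into squares and dropping $\|\hat u-u\|_W^2$ yields

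$$(1+2\tau)\|\hat u\|^2+\mathbb E\|\hat u-\alpha_j\|_\Gamma^2+2\tau\langle F,\hat u\rangle\le\|u\|_W^2+\sum_g\frac{p_g}{2n}X_g.\tag{5}$$

Next, line 4 reads $(1+\sigma)\hat v=\sum_g\kappa_gv_{g,j}+\sigma K_j\hat u+\sigma\eta$, where $\eta=\zeta-K_j\hat x$ has mean zero given $j$. By independence of the $\chi_g$ and the second condition in (3),

$$2\sigma\mathbb E\langle\eta,\hat v\rangle\le2\sigma^2\mathbb E\|\eta\|^2\le\sum_{g\ge1}\frac{2\sigma^2\bar L_g^2}{np_g}\mathbb E\|Q_g(\hat u-\alpha_j)\|^2\le\mathbb E\|\hat u-\alpha_j\|_\Gamma^2.$$

Taking the inner product of line 4 with $2\hat v$ and using $\sum_g\kappa_g=1$, we obtain

$$(1+2\sigma)\mathbb E\|\hat v\|^2+\sum_g\kappa_g\mathbb E\|\hat v-v_{g,j}\|^2\le\frac1n\sum_g\kappa_gY_g+2\sigma\mathbb E\langle K_j\hat u,\hat v\rangle+\mathbb E\|\hat u-\alpha_j\|_\Gamma^2.\tag{6}$$

Finally, line 5 gives

$$\|u^+\|_W^2=\|\hat u\|_W^2-2\sigma\langle d,\hat u\rangle+\sigma^2\|d\|^2_{W^{-1}},\qquad\|u^+\|_W^2\le2\|\hat u\|^2+2\sigma^2\|d\|_{W^{-1}}^2.$$

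Add $\tau/2$ times the inequality to the identity. The terms in $\|d\|^2_{W^{-1}}$ total at most $4\sigma^2\|d\|^2$. The $\chi'_g$ are independent of $(j,\hat y)$, and the bands are orthogonal. With (4), this gives

$$\sigma\mathbb E\langle d,\hat u\rangle=\sigma\mathbb E\langle K_j\hat u,\hat v\rangle-\tau\langle F,\hat u\rangle,\qquad4\sigma^2\mathbb E\|d\|^2\le\sum_g\kappa_g\mathbb E\|\hat v-v_{g,j}\|^2.$$

Hence

$$\big(1+\tfrac\tau2\big)\mathbb E\|u^+\|_W^2\le\|\hat u\|_W^2+\tau\|\hat u\|^2-2\sigma\mathbb E\langle K_j\hat u,\hat v\rangle+2\tau\langle F,\hat u\rangle+\sum_g\kappa_g\mathbb E\|\hat v-v_{g,j}\|^2.\tag{7}$$

The assertion is the sum of (5), (6) and (7). ∎

**Lemma 3.3.** *For every band,*

$$\mathbb EX_g^+=\Big(1-\frac{p_g}n\Big)X_g+\frac{p_g}n\|Q_g\hat u\|^2,\qquad\mathbb EY_g^+=\Big(1-\frac{p_g}n\Big)Y_g+p_g\mathbb E\|\hat v\|^2.$$

*Proof.* Each of $Q_g\phi_j$ and $\psi_{g,j}$ is replaced with probability $p_g/n$. The vector $\hat x$ is fixed before the draws, and $\hat y$ does not depend on $\chi'_g$. ∎

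*Proof of Theorem 3.1.* Let $m_g=(p_g-\sigma/2)^{-1}\le2/p_g$ and

$$\Psi=\big(1+\tfrac\tau2\big)\|u\|_W^2+\sum_gm_g\Big(\frac{p_g}2X_g+\kappa_gY_g\Big).$$

These weights satisfy

$$m_g\Big(1-\frac{p_g}n\Big)+\frac1n=m_g\Big(1-\frac\tau2\Big),\qquad m_gp_g\le1+\frac\sigma{p_g}.$$

By the second relation and (4), the terms in $\hat u$ and $\hat v$ that Lemma 3.3 contributes to $\mathbb E\Psi^+$ total at most

$$\|\hat u\|_\Gamma^2+\tfrac\tau2\|\hat u\|^2+(1+2\sigma)\mathbb E\|\hat v\|^2.$$

Lemma 3.2 and the first relation now give $\mathbb E\Psi^+\le\Psi/(1+\tau/2)$. Initially $\Psi\le4(\|x^*\|^2+\|y^*\|^2)$, and at all times $\Psi\ge\frac12\|u\|^2$. ∎

### 3.2 Optimal Probabilities and Step Size

*Proof of the upper bound in Theorem 2.1.* Let $k$ be the largest index with $L_k\ge L_1/\sqrt n$. Assign level $i$ to the band

$$g(i)=\max\{0,\lfloor\log_2(N_k/N_i)\rfloor\}$$

and discard empty bands. Set $p_g=2^{-g}$ and $\sigma=1/(4N_kD)$. Let $\bar L_g=L_{i_g}$, where $i_g$ is the coarsest level of band $g$. This is a valid bound by (2).

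We verify (3). Since $D\ge\Lambda_r/N_r\ge1/N_r$, we have $\sigma\le N_r/(4N_k)\le p_g/4$. For $g\ge1$ we have $i_g>k$, so

$$\bar L_g/p_g\le N_k\Lambda_{i_g}/N_{i_g}\le N_kD.$$

Moreover $4^{g(i)}\le1+N_k^2/N_i^2$ and $L_1^2=n\Lambda_k^2\le nN_k^2D^2$. Writing each $\bar L_g^2$ as a telescoping sum gives

$$\sum_g4^g\bar L_g^2\le\frac43\sum_i4^{g(i)}(L_i^2-L_{i+1}^2)\le\frac83nN_k^2D^2.$$

Thus all three conditions hold.

In expectation, one iteration makes at most $2\sum_{g\ge g(i)}2^{-g}\le8N_i/N_k$ queries at resolution $i$ or finer. Hence $t=\lfloor nN_k/8\rfloor$ iterations respect the budget. With $s=\sigma/(2n)\le\frac18$ and $\log(1+s)\ge\frac89s$, Theorem 3.1 bounds the relative error by

$$8(1+s)^{-t}\le9\exp(-\sigma N_k/18)=9\exp\big(-1/(72D)\big).\qquad∎$$

## 4 Lower Bounds

The examples below may leave some levels empty. They can be padded with zero rows and columns, with $R=\frac12\|\cdot\|^2$ on the added variables. After an orthogonal change of variables, the $P_i$ can then be taken to be block averages of a two-dimensional image. This multiplies the image dimension by $O(4^r)$.

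### 4.1 Trees of Hidden Rotations

Let $\mathcal V$ be a finite rooted forest. Each non-root vertex $\omega$ has a parent $\omega^-$ and a label. Some roots are designated *initial* and carry $U_\omega=I$. All other vertices carry independent Haar-distributed orthogonal $q\times q$ matrices $U_\omega$. Put

$$V_\omega=U_\omega U_{\omega^-}^T,\qquad s_\omega=U_\omega e_1,\qquad\text{so that } s_\omega=V_\omega s_{\omega^-}.$$

A *probe* with label $\ell$ returns one product with $V_\omega$ and one with $V_\omega^T$ for every $\omega$ labelled $\ell$.

Vertices are *open* or *closed*, and at the start only the initial roots are open. A probe opens each vertex with its label whose parent was open before the probe. We may also open further vertices between probes, provided parents of open vertices are open. The algorithm is told $U_\omega$ for every open $\omega$.

Hiding a construction by random rotations is a standard device [14, 16, 17]. We need the following form.

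**Lemma 4.1.** *Suppose an algorithm makes at most $T\ge1$ probes and, at some moment, computes vectors $z_\omega$ with $\sum_\omega\|z_\omega\|^2\le1$. Then*

$$\mathbb E\sum_{\omega\text{ closed at that moment}}\langle z_\omega,s_\omega\rangle^2\le6|\mathcal V|T/q.$$

*Proof.* Let $M=2|\mathcal V|T$. We may assume $q\ge2M$, since the bound is otherwise trivial. We generate the matrices gradually. For each closed $\omega$ we keep a subspace $S_\omega$ on which $U_\omega$ has been disclosed. Given everything disclosed, the matrices of closed vertices are independent and uniform among the orthogonal extensions. The following two operations preserve this property.

- *Push:* disclose $U_\omega w$ for a known $w$, and add $w$ to $S_\omega$.
- *Pull:* disclose $U_\omega^Tx$ for a known $x$. If the component of $x$ orthogonal to $U_\omega S_\omega$ is nonzero, its preimage has a uniform direction in $S_\omega^\perp$. Generate this direction by projecting a fresh standard Gaussian vector onto $S_\omega^\perp$. The effect is to add that Gaussian vector to $S_\omega$.

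Take the Gaussian vectors from an independent list of length $M$, with span $\mathcal G$. We claim that $S_\omega\subseteq\mathcal G$ for every closed $\omega$.

In a probe, first treat the vertices with the probed label that will remain closed. Their parents were closed before the probe. Each of the two products is a pull at one endpoint, whose result lies in $\mathcal G$, followed by a push of that result at the other endpoint. Then disclose the matrices of the newly opened vertices. The remaining products involve only open vertices. This proves the claim and uses at most $2|\mathcal V|$ Gaussian vectors per probe.

For closed $\omega$, write $s_\omega=U_\omega P_{S_\omega}e_1+U_\omega(I-P_{S_\omega})e_1$. The first term is known and has norm at most $\|P_{\mathcal G}e_1\|$. The second is conditionally uniform on a sphere of radius at most one, in a subspace of dimension at least $q-M$. Since $\mathbb E\|P_{\mathcal G}e_1\|^2=M/q$, the expectation in the lemma is at most $M/q+1/(q-M)\le3M/q$. ∎

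Suppose a block of $x^*$ equals $c\,s_\omega$ for a deterministic number $c$. Let $\hat x_\omega$ be the corresponding block of the output, and let $z=\hat x_\omega/\|\hat x_\omega\|$, or $z=0$ if the block vanishes. Then

$$\|\hat x_\omega-cs_\omega\|^2\ge c^2\big(1-\langle z,s_\omega\rangle^2\big).\tag{8}$$

If the expected number of probes is bounded, stop the algorithm after $\lfloor\sqrt q\rfloor$ probes. This alters the run with probability $O(q^{-1/2})$, so Lemma 4.1 gives

$$\mathbb E\|\hat x_\omega-cs_\omega\|^2\ge c^2\big(\Pr(\omega\text{ is closed at the end})-o(1)\big)\qquad(q\to\infty).\tag{9}$$

The $o(1)$ is uniform over algorithms with the given bound.

Our trees consist of words, each labelled by its last letter. If the root is initial and there are no extra openings, a word is open exactly when it is a subsequence of the probed labels. The next lemma counts such words. Its quadratic estimate is the one behind the square-root rule of broadcast scheduling [19].

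**Lemma 4.2.** *Let $\pi$ be a probability vector on a finite alphabet, let $\pi_\omega=\prod_t\pi_{\omega_t}$, and let $0<\nu<1$. If a random finite sequence contains each letter $\ell$ at most $M_\ell$ times in expectation, then*

$$\sum_{|\omega|\le m}\nu^{|\omega|}\pi_\omega\Pr(\omega\text{ is not a subsequence})\ge\frac{\nu^H-\nu^{m+1}}{1-\nu},\qquad H=2\Big(\sum_\ell\frac{\pi_\ell}{M_\ell+1}\Big)^{-1}.$$

*Proof.* First fix the sequence, with exactly $M_\ell$ occurrences of $\ell$. Draw an infinite word with independent letters from $\pi$. Embed it greedily into the sequence, starting from an extra position $0$. Let $f_t$ be the probability that position $t$ is visited, and let $J$ be the number of visited positions. Then $\mathbb EJ=\sum_tf_t$.

For each $\ell$, cut the positions just before every occurrence of $\ell$. This gives $M_\ell+1$ intervals. Write $t'\sim_\ell t$ if $t'$ and $t$ lie in the same interval. A visited position $t'\le t$ is the last one up to $t$ exactly when the next letter of the word does not occur in $(t',t]$. That letter is independent of the event that $t'$ is visited. Hence

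$$1=\sum_\ell\pi_\ell\sum_{t'\le t,\ t'\sim_\ell t}f_{t'}.$$

Multiplying by $f_t$, summing over $t$ and applying Cauchy–Schwarz gives

$$\mathbb EJ\ge\sum_\ell\frac{\pi_\ell}2\sum_{\ell\text{-intervals }I}\Big(\sum_{t\in I}f_t\Big)^2\ge\frac{(\mathbb EJ)^2}2\sum_\ell\frac{\pi_\ell}{M_\ell+1}.$$

Thus $\mathbb EJ\le H$. As a weighted harmonic mean, $H$ is concave and increasing in the counts, so this also holds for a random sequence.

The prefix of length $t$ fails to be a subsequence exactly when $t\ge J$. The sum over all words therefore equals $\mathbb E\nu^J/(1-\nu)\ge\nu^H/(1-\nu)$. Words longer than $m$ contribute at most $\nu^{m+1}/(1-\nu)$. ∎

### 4.2 $L_2$-Regularized Linear Regression

*Proof of Theorem 2.2.* Write $\Lambda=\Lambda_i$ and $a=\Lambda/2$. Define $\lambda\in(0,1)$ by $a^2(1-\lambda)^2=\lambda$. Equivalently, $\sinh(\frac12\log\frac1\lambda)=1/\Lambda$. Together with $1-\lambda=2\sqrt\lambda/\Lambda$ and $\Lambda\ge1$, this gives

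$$\lambda\ge e^{-2/\Lambda},\qquad1-\lambda\ge\frac1{2\Lambda}.\tag{10}$$

*The operator.* Take the tree of words of length at most $m$ over $\{1,\dots,n\}$, with an initial root $\emptyset$. Each vertex carries two variables in $\mathbb R^q$: $\xi_\omega$ in level $1$ and $u_\omega$ in level $i$. The residual $Kx-b$ consists of the following blocks.

| Block | Range | Subset |
|---|---|---|
| $a\,n^{-1/2}(u_\omega-\xi_\omega)$ | all $\omega$ | a copy in each |
| $a(\xi_{\omega j}-n^{-1/2}V_{\omega j}u_\omega)$ | $\lvert\omega\rvert<m$, all $j$ | $j$ |
| $a(\xi_\emptyset-e_1)$ | the root | $1$ |
| $a\,n^{-1/2}\sqrt{1-\lambda}\,u_\omega$ | the leaves | a copy in each |

Each block contains at most one $u$-variable and one $\xi$-variable. Within a subset, each variable occurs at most twice. The $u$-columns of $K_j$ therefore have squared norm at most $2a^2/n\le L_i^2/n$, and the $\xi$-columns at most $2a^2$. Hence $\|K_j\|^2\le4a^2\le L_1^2/n$, and $K$ is admissible.

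Queries coarser than $i$ do not involve the matrices $V_\omega$. Any other query to subset $j$ is answered by one probe with label $j$.

*The solution.* We claim that

$$\xi_\omega^*=n^{-|\omega|/2}\lambda^{2|\omega|+1}s_\omega,\qquad u_\omega^*=\lambda\xi_\omega^*.\tag{11}$$

At this point, the gradient of (1) with respect to any variable equals that variable times

$$1+a^2(1-\lambda)+a^2(1-\lambda^{-1})=0.\tag{12}$$

The first term comes from $R$. For $u_\omega$, the second comes from the blocks of its $n$ children, or from the leaf blocks, and the third from the link to $\xi_\omega$. For $\xi_\omega$, the second comes from the link to $u_\omega$, and the third from the block linking it to its parent, or from the root block. This proves (11). Since $x^*=-K^Ty^*$,

$$\|x^*\|^2+\|y^*\|^2=-\langle b,y^*\rangle=a^2(1-\lambda)=\frac\lambda{1-\lambda}.\tag{13}$$

*The error.* Apply (9) to every block, and Lemma 4.2 with $\pi_j=1/n$ and $\nu=\lambda^4$. The expected probe counts sum to at most $nN$. A harmonic mean is at most the arithmetic mean, so $H\le2(N+1)$. Letting $q\to\infty$ and then $m\to\infty$, the lower bound on the average relative error tends to at least

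$$\frac{1-\lambda}\lambda\cdot\frac{(\lambda^2+\lambda^4)\lambda^{8(N+1)}}{1-\lambda^4}=\frac{\lambda^{8N+9}}{1+\lambda}>\frac12e^{-34N/\Lambda}.$$

The inequality is strict, so finite $m$ and $q$ suffice. Some realization of $K$ is at least as bad as the average. ∎

### 4.3 Several Resolutions at Once

*Proof of the lower bound in Theorem 2.1.* Theorem 2.2 gives $\mathcal E(N)\ge\frac12\exp(-34/D_1)$, which settles the case $D\le11D_1$. This includes the case $\Lambda_1<11$, because $D_2\le\Lambda_1/N_r\le\Lambda_1D_1$. We may therefore assume $D=D_2$ and $\Lambda_1=L_1/\sqrt n\ge11$.

*Parameters.* The alphabet now consists of the levels $i$ with $L_i>L_{i+1}$. Put

$$a_i^2=\frac{L_i^2-L_{i+1}^2}{8n},\qquad\theta_i=\frac12\max\Big\{\frac1{DN_i},\frac1{\Lambda_1}\Big\},\qquad Z=1+\sum_ia_i^2\theta_i,\qquad S=\sum_ia_i^2\theta_i^2.$$

We have $\theta_i\le\frac12$, because $DN_i\ge DN_r\ge1$. Since $\sum_ia_i^2=\Lambda_1^2/8$ and $\sum_ia_i^2/N_i^2=D^2/8$, we get $\frac1{32}\le S\le\frac1{16}$. By Cauchy–Schwarz, $Z\le1+\Lambda_1/\sqrt{128}\le2\Lambda_1/11$. Define positive numbers by

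$$\beta_i^2=\frac{Z(1-\theta_i)}{\theta_i},\qquad\rho_i^2=\frac{a_i^2\theta_i(1-\theta_i)}Z,\qquad\nu=\sum_i\rho_i^2=1-\frac{1+S}Z.$$

They satisfy

$$\beta_i\rho_i=a_i(1-\theta_i),\qquad\beta_ia_i\theta_i=Z\rho_i,\qquad\beta_i^2\le4\Lambda_1^2/11.\tag{14}$$

*The problem.* We place an independent copy of the following problem in each subset, each on its own variables. Take the tree of words of length at most $m+1$, with an initial root. A nonempty word $\omega$ ending in $i$ carries $x'_\omega$ in level $i$ and $x''_\omega$ in level $1$. For $|\omega|\le m$ let

$$(Kx)_\omega=\sqrt2\Big(\sum_ia_iV_{\omega i}^Tx'_{\omega i}-\beta_{\operatorname{last}(\omega)}x''_\omega\Big).$$

At the root we omit the last term, and for $|\omega|=m$ we replace $a_i$ by $a_i\sqrt{\theta_i}$. The data are $-Ze_1$ at the root and zero elsewhere. The regularizer is $\frac12\|x\|^2$ plus the indicator of $\{x'=x''\}$.

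Each variable occurs in at most one block of $Kx$. Hence

$$\|K_j\|^2\le\Lambda_1^2\big(\tfrac14+\tfrac8{11}\big)\le\frac{L_1^2}n,\qquad\|K_j(I-P_{i-1})\|^2\le2\sum_{k\ge i}a_k^2\le\frac{L_i^2}n\quad(i\ge2),$$

so $K$ is admissible. A query to subset $j$ at resolution $i$ is answered by one probe of tree $j$ for each letter $k\le i$.

*The solution.* On the constraint set write $x'=x''=w/\sqrt2$ and $Kx=Aw$. The optimality conditions are $w^*=-A^Ty^*$ and $(I+AA^T)y^*=-b$. Put $\rho_\omega=\prod_t\rho_{\omega_t}$ and $y_\omega=\rho_\omega s_\omega$. By (14),

$$(A^Ty)_{\omega i}=\begin{cases}a_i\theta_i\rho_\omega s_{\omega i},&|\omega|<m,\\ a_i\sqrt{\theta_i}\rho_\omega s_{\omega i},&|\omega|=m.\end{cases}$$

In $(AA^Ty)_\omega$, the children contribute $(Z-1)y_\omega$. The term with $\beta$ contributes $-Zy_\omega$, except at the root. Thus $y=y^*$, and $\|x^*\|^2+\|y^*\|^2=-\langle b,y^*\rangle=Z$ for each copy.

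*The error.* If $\omega$ is closed, so are its children, and they carry squared norm at least $S\rho_\omega^2$ of $x^*$. With $\pi_i=\rho_i^2/\nu$ we have $\rho_\omega^2=\nu^{|\omega|}\pi_\omega$. In a uniformly chosen copy, letter $i$ is probed at most $N_i$ times in expectation. Apply (9) and Lemma 4.2, and let $q\to\infty$ and then $m\to\infty$. This gives

$$\mathcal E(N)\ge\frac{S\nu^H}{(1-\nu)Z}=\frac S{1+S}\nu^H\ge\frac{\nu^H}{33}.$$

Finally, use $\log(1/\nu)\le(1+S)/(\nu Z)$ and $\theta_i(1-\theta_i)/(N_i+1)\ge1/(8DN_i^2)$ to obtain

$$H\log\frac1\nu\le\frac{2(1+S)}{\sum_ia_i^2\theta_i(1-\theta_i)/(N_i+1)}\le\frac{17/8}{D/64}=\frac{136}D.\qquad∎$$

### 4.4 Images of Moderate Size

The tree in Section 4.2 is large because it is deep. We now replace it by a chain of shallow trees. Consecutive trees are joined by a constraint that stays inactive until enough leaves have been found. Thresholds were used in a similar way to hide directions from proximal oracles in [14].

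*Proof of Theorem 2.3.* Keep $\Lambda,a,\lambda$ from Section 4.2 and set

$$\delta=\frac1{8\Lambda},\quad t_0=\big\lceil e^{-1}\delta^{2/m}nm\big\rceil,\quad h_0=\lfloor nN/t_0\rfloor+1,\quad\bar h=h_0+\lceil\Lambda\rceil,\quad\varrho_h=\lambda^{(2m+2)h}.$$

*The problem.* Take trees $h=0,\dots,\bar h$ of depth $m$, with the variables, labels and residual blocks of Section 4.2. Only the root of tree $0$ is initial. Keep the root block only in tree $0$ and the leaf blocks only in tree $\bar h$. The operator remains admissible.

Let $u^h$ collect the $u$-variables at the leaves of tree $h$, and let $w^h=n^{-m/2}(s_\omega)_\omega$ be the corresponding unit vector. Let $\xi^h$ and $s^h$ belong to the root of tree $h$. We take $R=\frac12\|\cdot\|^2$ plus the indicator of the convex set $C$ defined, for $1\le h\le\bar h$, by

$$\|u^{h-1}\|\le\varrho_h,\qquad\|\xi^h\|\le\varrho_h,\qquad\langle w^{h-1},u^{h-1}\rangle-\langle s^h,\xi^h\rangle\le(1-\lambda)\varrho_h.\tag{15}$$

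We call the last inequality *gate* $h$.

*The solution.* In tree $h$, the solution is $\varrho_h$ times (11). Indeed, this point has $u^{h-1}=\varrho_hw^{h-1}$ and $\xi^h=\lambda\varrho_hs^h$, so it is feasible and every gate holds with equality. By (12), the gradient of the smooth part vanishes except where blocks were removed. In the variables $(u^{h-1},\xi^h)$ it equals

$$-a^2(1-\lambda)\varrho_h\,(w^{h-1},-s^h).$$

A positive multiplier for gate $h$ cancels it, which proves optimality. Since $0\in C$, the optimality condition also gives

$$\|x^*\|^2+\|y^*\|^2\le-\langle b,y^*\rangle=\lambda/(1-\lambda).$$

*A modified run.* Immediately after probe number $ht_0$, open all of tree $h-1$ and the root of tree $h$. Call the tree whose root was opened last the *current* tree.

Every proximal operator of $R$ is a scaling followed by projection onto $C$. This projection separates over the pairs $(u^{h-1},\xi^h)$. In the modified run, we omit gate $h$ whenever $h$ exceeds the current index. All answers then depend only on open vertices and probes, so Lemma 4.1 applies. We stop this run if it is about to exceed either cap in the theorem.

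At any proximal call, fewer than $t_0$ probes have been made since the current root opened. The number of open leaves in the current tree is therefore at most

$$\binom{t_0-1}m\le\Big(\frac{e(t_0-1)}m\Big)^m\le\delta^2n^m.$$

All later trees are closed. So for every omitted gate $h$, the root of tree $h$ is closed and the open part of $w^{h-1}$ has norm at most $\delta$.

Let $(u^{h-1},\xi^h)$ be the modified answer, which lies in the two balls of (15). By Cauchy–Schwarz and Lemma 4.1, each of

$$\langle w^{h-1}_{\rm closed},u^{h-1}\rangle/\varrho_h\qquad\text{and}\qquad\langle s^h,\xi^h\rangle/\varrho_h$$

has second moment at most $6|\mathcal V|T/q$. If both are at most $\delta$ in modulus, the left side of gate $h$ is at most $3\delta\varrho_h$. By (10), this is less than $(1-\lambda)\varrho_h$. The omitted gate is then satisfied, and the modified answer is the true projection.

Choose $q=\lceil1600\Lambda^2\bar h|\mathcal V|T^2\rceil$. By Markov's inequality and a union bound over calls and gates, the modified and true runs differ with probability at most

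$$2\bar hT\cdot64\Lambda^2\cdot6|\mathcal V|T/q\le0.48.$$

*The error.* The trees $h\ge h_0$ remain closed throughout the modified run. Their part of $x^*$ has squared norm

$$E=\frac{\lambda^2}{1-\lambda^2}\big(\varrho_{h_0}^2-\varrho_{\bar h+1}^2\big)\ge\frac{\lambda^2\varrho_{h_0}^2}{2(1-\lambda^2)},$$

because $\lambda^{8\Lambda}\le e^{-4}$ by (10). Apply (8) to these blocks on the event that the two runs agree. Lemma 4.1 then gives

$$\mathbb E\|\hat x-x^*\|^2\ge E\big(0.52-6|\mathcal V|T/q\big)\ge E/2.$$

The relative error is thus at least $\frac18\lambda^{1+(4m+4)h_0}$ for some realization. Since $h_0\le eN/(m\delta^{2/m})+1$, the exponent is at most $8e\delta^{-2/m}N+9m$. Now (10) gives the stated bound.

Finally, $\bar h\le T+\Lambda+2$ and $|\mathcal V|\le(\bar h+1)(m+1)n^m$. The image dimension $2|\mathcal V|q$ is therefore $O((T+\Lambda)^7m^2n^{2m})$. ∎

## 5 Discussion

The results show how far ImaSk is from optimal. For $R=\frac12\|\cdot\|^2$, its estimates are unbiased and its proximal steps are affine. Its mean primal-dual error is therefore multiplied in each iteration by $(1+\sigma)^{-1}(I-\sigma B)$, where $B(x,y)=(K^Ty,-Kx)$. If $b$ is a leading left singular vector of $K$, the squared norm of this mean is multiplied by

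$$\frac{1+\sigma^2L^2}{(1+\sigma)^2}\ge\frac{L^2}{1+L^2}.$$

So, for every constant step size, ImaSk needs at least $L^2\log(1/\varepsilon)$ iterations to reduce the mean squared primal-dual error by a factor $\varepsilon$. With uniform probabilities, a fraction $1/r$ of these are at full resolution. The optimal number of full-resolution passes is of order $\Lambda_r\log(1/\varepsilon)$.

Subsets do improve the coordination between resolutions. With $N_i=t\Lambda_i$ we have $D_1=1/t$ and $D_2^2\le(1+r/n)/t^2$. For $n\ge r$, the separate optima of all resolutions can therefore be attained at once. For $n=1$ and geometrically decreasing $L_i$, we have $D_2\asymp\sqrt r/t$. In that case every algorithm must exceed the separate optimum by a factor of order $\sqrt r$ at some resolution.

The following points are outside our results.

- The lower bounds concern the worst operator satisfying (2). A particular X-ray transform has additional structure that an algorithm may exploit.
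- For $L_2$ regularization, our lower bound uses exponential dimension, and it need not persist in polynomial dimension. The same caveat applies to the term $D_2$.
- We count only operator queries. Algorithm 1 also performs one proximal step and image-sized vector operations per iteration, and it stores $n$ images. We have not tested it numerically.

## 6 Conclusion

We determined the worst-case query complexity of combining multiresolution sketches with data subsets, for strongly convex regularization and operators satisfying (2) with $\Lambda_r\ge1$. One explicit function of the budgets governs the minimax error, and a single-loop algorithm attains it up to universal constants. At full resolution, the best combination is no better in order than the better of its two ingredients. Any guarantee that multiplies the two gains must therefore use more than norm bounds on the subsets and their sketching errors.
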